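# Identification of Discrete Choice Models When Unobserved Choice Sets Change at Unobserved Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panels of discrete choices in which latent choice sets are revised at latent, individual-specific dates. Their law of motion is unrestricted apart from a lower bound on the length of spells. Choices are independent given the latent path, and every available alternative is chosen with positive probability. When choice probabilities are constant within spells, we find the exact condition for identification. Let choice sets have at most $s\ge2$ elements, with at most $r$ taste types per set. The joint distribution of choice sets and choice probabilities over a range of dates is identified at every parameter value if and only if every spell meeting that range is known to last at least $s+2r-1$ observed periods. The same number of periods is needed when choice sets never change. Behind this result is a general one: with unrestricted heterogeneity, any population average of the latent path that is identified with known revision dates is identified with unknown ones. If there is one type per set and each set has some long stayers, spells of $2s+4$ periods allow preferences to vary freely over time.

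## 1. Introduction

This paper studies discrete choice models in which the choice sets of decision makers (DMs) are unobserved and change over time. Each DM revises her set at dates of her own. The analyst sees neither the sets nor the dates, and has no model of either. We ask when a lower bound on the time between revisions is enough to recover choice sets and preferences from a panel of fixed length.

Panel methods for unobserved choice sets mostly rely on stability. Aguiar and Kashaev (2021) obtain nonparametric identification when each DM keeps one set throughout the panel. They need three periods if the sets in use are suitably sparse, and $2Y+1$ periods for arbitrary subsets of $Y$ alternatives. Chib and Shimizu (2025) and Guevara (2026) also assume stability. The usual justification is that sets are revised less often than purchases are made.

Infrequent revision does not imply stability, however. If revision dates differ across DMs, then every window contains some DMs who revise, and their histories do not single them out. A DM who buys $a,a,b$ may have held $\{a,b\}$ throughout, or may have replaced $a$ by $b$. Longer panels, which are needed to dispense with sparsity, make the problem worse.

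Our main result replaces stability by infrequent revision. We assume that choices are independent given the latent path, that every available alternative is sometimes chosen, and that choice probabilities are constant between revisions. Suppose sets have at most $s\ge2$ elements and each is shared by at most $r$ taste types. Then a minimum spell of $s+2r-1$ periods is necessary and sufficient for identification (Theorem 1). The process may be nonstationary and non-Markov, and tastes may depend on choice sets. No rank or genericity condition is used. With one type per set and no other restriction, the threshold is $Y+1$. Under the sparsity conditions of Aguiar and Kashaev, three periods suffice (Proposition 1).

The threshold is the same as when nobody revises. Two results explain why, and neither restricts heterogeneity. First, a signed sum of observed frequencies equals the distribution of the panel we would see if every DM were frozen in her current state (Theorem 2). Second, a population average of the latent path is identified with unknown revision dates whenever it is identified with known ones (Theorem 3).

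We then let preferences change within spells, as they do when prices move. Assume one type per set, and that each set is held for a long stretch by some DMs. Spells of $s+1$ periods still suffice if time effects take a common logit form. Spells of $2s+4$ periods suffice if they are unrestricted (Theorem 4). Examples show that identification can fail under feedback or state dependence, and that spell length cannot be replaced by a small number of revisions or by growth of choice sets. Finally, for one type per set and a known floor on choice probabilities, we construct confidence sets that tolerate a known share of short spells.

The closest work is Aguiar and Kashaev (2021), whose framework we adopt. We also borrow their device of isolating a set by a history that lists all its elements. Crawford, Griffith, and Iaria (2021) allow growing sets but work mainly with logit preferences. Cross-sectional approaches restrict preferences and consideration (Abaluck and Adams-Prassl, 2021) or deliver bounds (Barseghyan et al., 2021).

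Hu and Shum (2012) and Higgins and Jochmans (2025) identify time-varying latent states under Markov and rank conditions. They allow feedback and short spells, so their results and ours are not nested. Gassiat and Rousseau (2016) dispense with the Markov property for mixtures of translates of one distribution.

In change-point analysis, Müller and Stadtmüller (1999) estimate a noise variance without locating the breaks, and Hao, Niu, and Xiao (2021) prove exact unbiasedness under a minimum segment length. Their lag-two estimator corresponds to the two-period case of Theorem 2. The bound $2r-1$ for mixtures of $r$ types is known (see Vandermeulen and Scott, 2019). The algebraic fact behind Theorem 3 is classical. It is the distributivity property expressing that polynomial rings are Koszul (Polishchuk and Positselski, 2005), and it is related to the descent decomposition of Solomon (1968). We include a direct proof. To our knowledge, it has not been used for identification.

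Section 2 describes the model. Section 3 states the identification results, and Section 4 treats estimation. Section 5 concludes. Proofs are in Appendix A.

## 2. Model

### 2.1. Choice Sets and Preferences

The alternatives are $\mathcal Y=\{1,\dots,Y\}$ and the dates are $\mathcal T=[1,T]$, where $[a,b]$ denotes a set of consecutive integers. Random objects are in boldface. All statements are conditional on observed covariates, which we suppress.

At date $t$ a DM has a nonempty choice set $\mathbf D_t\subseteq\mathcal Y$ and a taste type. She picks the alternative $\mathbf y_t\in\mathbf D_t$ that maximizes a random utility, whose distribution may depend on both. Let $\mathbf p_t$ be the resulting vector of choice probabilities. It lies in the simplex $\Delta$ on $\mathcal Y$, and we call it her *state*. As in Aguiar and Kashaev (2021), recovering preferences means recovering these probabilities. Write $\mathbf p=(\mathbf p_t)_{t\in\mathcal T}$ and $\mathbf y=(\mathbf y_t)_{t\in\mathcal T}$.

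**Assumption 1** (Observables). *The analyst knows the probability mass function $P$ of $\mathbf y$.*

**Assumption 2** (Conditionally Independent Choices). *Given $\mathbf p$, the choices are mutually independent and $\mathbf y_t$ has distribution $\mathbf p_t$.*

**Assumption 3** (Full Support). *$\mathbf p_t(y)>0$ if and only if $y\in\mathbf D_t$.*

Assumption 2 permits any serial dependence in sets and tastes. It excludes effects of past choices on later sets or utilities. By Assumption 3, the state determines the choice set.

Let $v_1\otimes\dots\otimes v_k$ be the array with entries $v_1(y_1)\cdots v_k(y_k)$, and let $v^{\otimes k}$ be the $k$-fold product of $v$. Then
$$P=\mathbb E\,\Pi(\mathbf p),\qquad \Pi(p)=p_1\otimes\dots\otimes p_T .$$
An object is *identified* under a list of assumptions if any two models that satisfy them and generate the same $P$ give it the same value.

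### 2.2. Revision Dates

A *calendar* is a set $S\subseteq[1,T-1]$. If $\tau\in S$, the state may change between $\tau$ and $\tau+1$. A calendar cuts $\mathcal T$ into intervals, called its *spells*. Let $\Omega_S\subseteq\Delta^T$ be the set of paths that are constant on each spell of $S$.

**Assumption 4** (Admissible Calendars). *For a known nonempty family $\mathcal S$ of calendars, $\mathbf p$ lies in $\Omega=\bigcup_{S\in\mathcal S}\Omega_S$ with probability one.*

The analyst does not know which calendar a DM follows. Calendars may be arbitrarily correlated with sets and tastes. For a nonempty set of dates $J$, define
$$\underline L(J)=\min\{|I| : I\text{ is a spell of some }S\in\mathcal S,\ I\cap J\neq\emptyset\}.$$
Stable choice sets and tastes correspond to $\mathcal S=\{\emptyset\}$, for which $\underline L(J)=T$.

**Example 1.** A household buys cereal every week from a shortlist of brands. From time to time it reconsiders the list, and its tastes may shift when it does. Two such occasions are at least $L\ge2$ weeks apart. The relevant family is
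$$\mathcal S_L=\{S : |\tau-\tau'|\ge L\text{ for all distinct }\tau,\tau'\in S\}.$$
The panel may begin or end in the middle of a spell, so the first and last observed spells can be short. If $T\ge2L-1$ and $J=[L,T-L+1]$, then $\underline L(J)=L$.

## 3. Identification

### 3.1. Identification of the Choice Set Process

Fix a nonempty set of dates $J$ and integers $2\le s\le Y$ and $r\ge1$.

**Assumption 5** (Set Size and Types). *At each $t\in J$, choice sets have at most $s$ elements, and $\mathbf p_t$ takes at most $r$ values given each value of $\mathbf D_t$.*

The size bound is vacuous when $s=Y$. The analyst need not know which sets are used or how many there are. Aguiar and Kashaev (2021) have $r=1$. Larger values allow persistent taste differences among DMs who share a set.

**Theorem 1.** *Under Assumptions 1–5, the following are equivalent.*

*(i) $\underline L(J)\ge s+2r-1$.*

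*(ii) The joint distribution of $(\mathbf D_t,\mathbf p_t)_{t\in J}$ and $\mathbf y$ is identified.*

*(iii) The distribution of $\mathbf D_t$ is identified for each $t\in J$.*

Statement (ii) covers the distribution of sets, the choice probabilities within them, and transitions of every order between dates in $J$. It also gives the posterior distribution of a DM's sets given her purchases. Below the threshold, even the cross-sectional distribution of sets fails to be identified at some date.

The theorem holds for every family of calendars. Only the shortest spell meeting $J$ matters. Its position is irrelevant, and the state may change in every period elsewhere.

As with stable sets, sparsity can substitute for time.

**Proposition 1.** *Suppose Assumptions 1–4 hold and fix $K\ge1$. Suppose that at each $t\in J$ the arrays $q^{\otimes K}$, with $q$ ranging over the support of $\mathbf p_t$, are linearly independent. If $\underline L(J)\ge2K+1$, then statement (ii) of Theorem 1 holds.*

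This is the linear independence condition of Aguiar and Kashaev (2021). With one type per set, their Proposition 2 shows that it holds with $K=1$ if the sets are nested, or if each set has an element that no other set contains.

Three periods cannot be reduced to two, even for nested sets. The states $(1,0)$ and $(1/3,2/3)$, with weights $1/4$ and $3/4$, generate the same two-period distribution as their mirror images.

**Example 1** (continued). Take five brands and one type per set. If lists last at least six weeks, then eleven weeks of data identify the distribution over all 31 lists in the middle week. If lists are nested and last at least three weeks, then five weeks of data suffice.

### 3.2. Why Revision Dates Need Not Be Observed

This subsection places no restriction on the distribution of states. If every DM stayed in her date-$t$ state for $L$ periods, her choices would be drawn from
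$$Q_t=\mathbb E\big[\mathbf p_t^{\otimes L}\big].$$
No window of the actual panel need have this distribution. For a set of dates $I$, let $P_I$ be the probability mass function of $(\mathbf y_k)_{k\in I}$, listed in time order.

**Theorem 2.** *Suppose Assumptions 1, 2, and 4 hold, and $1\le L\le\underline L(\{t\})$. Let $j_0=\max\{1,t-L+1\}$ and $j_1=\min\{t,T-L+1\}$. Then*
$$Q_t=\sum_{j=j_0}^{j_1}P_{[j,j+L-1]}-\sum_{j=j_0}^{j_1-1}P_{[j,j+L]\setminus\{t\}}.\tag{1}$$

For instance, with $L=3$ and $T=5$,
$$Q_3=P_{123}+P_{234}+P_{345}-P_{124}-P_{245}.$$
To see the idea, slide a window of length $L$ along a DM's history. Then delete date $t$ and do it again. The deletion shortens one long spell by one period. This removes one window lying inside that spell and leaves the distributions of the other windows unchanged, wherever the spell begins.

Any result that identifies a mixture from $L$ conditionally i.i.d. measurements can be applied to $Q_t$. The proof of (1) does not use finiteness of $\mathcal Y$, so it covers continuous outcomes too.

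Formula (1) is an instance of a general principle.

**Theorem 3.** *Suppose Assumptions 1, 2, and 4 hold, and let $\theta:\Omega\to\mathbb R$ be bounded and measurable. The following are equivalent.*

*(i) $\mathbb E\,\theta(\mathbf p)$ is identified.*

*(ii) For each $S\in\mathcal S$, $\mathbb E\,\theta(\mathbf p)$ is identified when all DMs are known to follow $S$.*

*(iii) For each $S\in\mathcal S$, the restriction of $\theta$ to $\Omega_S$ is a polynomial in the states of the spells of $S$. Its degree in the state of each spell is at most the length of that spell.*

*(iv) There is a statistic $h$ with $\mathbb E[h(\mathbf y)\mid\mathbf p=p]=\theta(p)$ for all $p\in\Omega$.*

Under (ii), each calendar has its own unbiased statistic. The theorem says that one statistic serves all calendars at once. It also shows that Theorem 2 cannot be improved: a mean $\mathbb E\,\phi(\mathbf p_t)$ is identified exactly when $\phi$ is a polynomial of degree at most $\underline L(\{t\})$.

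The ordering of time is essential. Let $Y=2$ and $T=3$, and suppose we know only that some two of the three states coincide, not necessarily adjacent ones. Let $u$ be the repeated probability of alternative 1, and $v$ the other one. If the pair is known, $u^2$ has an unbiased statistic. A statistic that worked for all three pairs could be symmetrized. The coefficient of $uv$ in its mean would then be twice that of $u^2$, so its mean could not be $u^2$.

The spell length is also testable. Let $G_{\tau,\tau'}$ be the group of permutations of dates generated by the swap of $\tau$ with $\tau+1$ and the swap of $\tau'$ with $\tau'+1$.

**Corollary 1.** *Under Assumptions 2 and 4 with $\mathcal S=\mathcal S_L$,*
$$\sum_{g\in G_{\tau,\tau'}}\operatorname{sgn}(g)\,P(y_{g(1)},\dots,y_{g(T)})=0$$
*for all histories $y$ and all $\tau,\tau'\in[1,T-1]$ with $0<\tau'-\tau<L$. Every homogeneous linear equality in $P$ implied by these assumptions is a linear combination of these ones.*

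### 3.3. Allowing Preferences to Vary Within Spells

Assumption 4 rules out price changes within a spell. We now drop it and let
$$\mathbf p_t=F_t(\cdot\mid\mathbf D_t),\qquad \mathbf D_t\in\mathcal D.\tag{2}$$
Both the family $\mathcal D$ and the probability vectors $F_t(\cdot\mid D)$ are unknown. This is the model of Aguiar and Kashaev (2021) with a time-varying set. A leading special case is
$$F_t(y\mid D)=\frac{q_D(y)\gamma_t(y)}{\sum_{y'}q_D(y')\gamma_t(y')},\tag{3}$$
where $q_D\in\Delta$ has support $D$, $\gamma_t(y)>0$, and both are unknown. Specification (3) is a logit with set-specific intercepts and arbitrary product–time effects, such as prices with a common coefficient.

Some further condition is now needed. Suppose half of the DMs move from $\{1,2\}$ to $\{1,2,3\}$ just before date $t$, and the rest just after. Then $P$ depends on the two date-$t$ probability vectors only through their average. We therefore ask that each set be kept for a while by some DMs.

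**Assumption 6** (Stayers). *For every $D\in\mathcal D$ and every $2H+1$ consecutive dates in $\mathcal T$, there is positive probability that the choice set equals $D$ at all of them.*

The stayers are not observed, and their share can be arbitrarily small.

**Theorem 4.** *Suppose Assumptions 1–3, model (2), and Assumption 6 hold, and $T\ge4H+1$. Suppose a DM's changes of choice set are at least $L$ periods apart, and one of the following is maintained.*

*(i) Sets have at most $s\ge2$ elements, (3) holds, $H=s$, and $L=s+1$.*

*(ii) Sets have at most $s\ge2$ elements, $H=s+2$, and $L=2s+4$.*

*(iii) For every window $W$ of $K\ge1$ consecutive dates, the arrays $\bigotimes_{t\in W}F_t(\cdot\mid D)$, $D\in\mathcal D$, are linearly independent, $H=2K+2$, and $L=4K+4$.*

*Then $\mathcal D$ is identified, $F_t$ is identified for $t\in[H+1,T-H]$, and the joint distribution of $(\mathbf D_t)_{t\in[2H+1,T-2H]}$ is identified.*

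With $s=Y$, case (ii) restricts neither the family of sets nor the time variation in preferences. Its spell length, $2Y+4$, is three more than the panel length that Aguiar and Kashaev (2021) require for stable sets. We do not claim that the lengths in Theorem 4 are minimal.

### 3.4. What Cannot Be Relaxed

**Example 2** (Growing Sets and Few Revisions). Let $Y=4$ and
$$q^0=(\tfrac12,\tfrac12,0,0),\quad q^1=(\tfrac16,\tfrac16,\tfrac23,0),\quad q^2=(\tfrac16,\tfrac16,0,\tfrac23),\quad q^3=(\tfrac14,\tfrac14,\tfrac14,\tfrac14).$$
Everyone is in state $q^0$ before date $t\ge2$. In one population, everyone moves permanently to $q^3$ at $t$. In another, from date $t$ on, a DM whose last state was $q^0$ draws $q^0,q^1,q^2$ with probabilities $\frac14,\frac38,\frac38$. Any other DM gets $q^3$.

Since $\frac14q^0+\frac38q^1+\frac38q^2=q^3$, choices from date $t$ on are uniform given the past in both populations. Sets only grow, and they change at most twice. Yet the share of DMs with the full set at $t$ is one in the first population and zero in the second.

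**Example 3** (Feedback). DMs choose uniformly from $\{1,2\}$ through date $t$, and afterwards keep only what they chose at $t$. The same data arise if sets shrink to a random singleton one period earlier, without feedback. Each DM revises once, but $\mathbf D_t$ differs between the two models.

**Example 4** (State Dependence). DMs always hold $\{1,2\}$ and draw their first choice uniformly. In each later period they repeat the last choice with probability $1/2$, and otherwise draw afresh. Let $\boldsymbol\tau$ be the date of the last fresh draw.

The same data arise if $\boldsymbol\tau$ is drawn in advance, behavior before it is unchanged, and the set is a random singleton from $\boldsymbol\tau$ on. In that model a share $2^{-(T-t)}$ holds a singleton at date $t$. So with state dependence, one revision prevents exact identification at every date, although the discrepancy here is small far from the end of the panel.

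## 4. Estimation

Consider an i.i.d. sample of $n$ DMs. Let $\hat Q_t$ be the right side of (1) with frequencies in place of probabilities. Under the conditions of Theorem 2 it is unbiased for $Q_t$. It can therefore replace the observed frequencies in a minimum-distance estimator designed for stable sets.

Aguiar and Kashaev (2021) leave open the construction of confidence sets when choice sets are estimated. We give one for our setting with one type per set, using the floor on choice probabilities that their estimator also uses.

Fix $t$, $L=s+1\le T$, and $\varepsilon\in(0,1/s]$. Let $\Theta$ consist of the pairs $(m,F)$ in which $m$ is a distribution on nonempty sets of size at most $s$, and each $F(\cdot\mid D)$ is a distribution on $D$ with all probabilities at least $\varepsilon$. Define
$$Q(m,F)=\sum_D m(D)F(\cdot\mid D)^{\otimes L}.$$
We measure the distance between two elements of $\Theta$ by
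$$\sum_{D,y}\big|m(D)F(y\mid D)-m'(D)F'(y\mid D)\big|.$$
For $\delta\in(0,1)$ and $\kappa\ge0$, let
$$\mathcal C_n=\{(m,F)\in\Theta:\|\hat Q_t-Q(m,F)\|_1\le\rho_n\},\qquad \rho_n=2L\Big(\kappa+\sqrt{Y^L/(\delta n)}\Big).$$

**Proposition 2.** *Suppose Assumption 2 holds, $\mathbf D_t\sim m$, and $\mathbf p_t=F(\cdot\mid\mathbf D_t)$ with $(m,F)\in\Theta$. Suppose that, with probability at least $1-\kappa$, the state is constant on some $L$ consecutive dates in $\mathcal T$ that include $t$. Then, for every $n$, $\mathcal C_n$ contains $(m,F)$ with probability at least $1-\delta$. Its diameter is at most $C\rho_n$, where $C$ depends only on $Y$, $s$, and $\varepsilon$.*

No lower bound on the positive values of $m$ is needed, and the sets in use are not selected in a first step. The constants are large, so the proposition establishes a uniform rate and should not be read as a recommended critical value.

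The parameter $\kappa$ covers short spells. Suppose revisions occur independently with probability $\xi$ per period and $t\in[L,T-L+1]$. A short spell around $t$ requires two nearby revisions, so one can take $\kappa=\binom L2\xi^2$. The bias of (1) is thus of second order in the revision rate, whereas a fixed window contains a revision with probability of first order.

## 5. Conclusion

Choice sets need not be stable to be identified from a panel. Under conditional independence, full support, and constant choice probabilities within spells, each spell must last as long as the whole panel would have to under stability, and no longer. Neither the revision dates nor their distribution must be known. With one type per set and some stayers, identification extends to preferences that vary freely over time. Whether that case really requires spells about twice as long remains open.

## A. Proofs

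### A.1. Proof of Theorem 2

Fix $p\in\Omega$. There is $i\in[j_0,j_1]$ such that $p$ is constant on $[i,i+L-1]$. Let
$$A_j=\bigotimes_{k\in[j,j+L-1]}p_k,\qquad B_j=\bigotimes_{k\in[j,j+L]\setminus\{t\}}p_k .$$
If $i\le j<j_1$, then $p_j=\dots=p_t$, so $B_j=A_{j+1}$. If $j_0\le j<i$, then $p_t=\dots=p_{j+L}$, so $B_j=A_j$. Therefore
$$\sum_{j=j_0}^{j_1}A_j-\sum_{j=j_0}^{j_1-1}B_j=A_i=p_t^{\otimes L}.$$
Taking expectations gives (1). ∎

### A.2. Proofs of Theorem 3 and Corollary 1

Let $V_S$ be the span of $\{\Pi(p):p\in\Omega_S\}$. For a history $w\in\mathcal Y^T$, let $\operatorname{Des}(w)=\{\tau:w_\tau>w_{\tau+1}\}$, viewed as a calendar. Let $b_w$ be the indicator array of the histories obtained from $w$ by permuting dates within the spells of $\operatorname{Des}(w)$.

**Lemma 1.** *The arrays $b_w$ form a basis of $\mathbb R^{\mathcal Y^T}$. For every calendar $S$, the space $V_S$ consists of the arrays invariant under permutations within the spells of $S$, and*
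$$V_S=\operatorname{span}\{b_w:\operatorname{Des}(w)\subseteq S\}.$$

*Proof.* The arrays $q^{\otimes k}$, $q\in\Delta$, span the symmetric arrays of order $k$. Indeed, a symmetric array orthogonal to all of them defines a homogeneous polynomial that vanishes on the positive orthant, so it is zero. Applying this to each spell gives the description of $V_S$ by invariance.

The history $w$ is weakly increasing on each spell of $\operatorname{Des}(w)$. It is therefore the lexicographically first history in the support of $b_w$. So the $b_w$ form a triangular system, and hence a basis.

If $\operatorname{Des}(w)\subseteq S$, then the spells of $S$ refine those of $\operatorname{Des}(w)$, so $b_w\in V_S$. Such $w$ are exactly the histories that are weakly increasing on each spell of $S$. There is one in each orbit of the within-spell permutations, so their number is $\dim V_S$. ∎

*Proof of Theorem 3.* Clearly (iv) implies (i), and (i) implies (ii).

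Assume (ii). Suppose $\sum_kc_k\Pi(p^k)=0$ is a nontrivial finite relation with $p^k\in\Omega_S$. Adding up the entries gives $\sum_kc_k=0$. After normalization, the positive and negative parts of $(c_k)$ are two distributions on $\Omega_S$ that generate the same $P$. Hence $\sum_kc_k\theta(p^k)=0$. So there is a linear functional $\lambda_S$ on $V_S$ with
$$\theta(p)=\lambda_S(\Pi(p))\quad\text{for all }p\in\Omega_S.\tag{4}$$
This gives (iii).

Assume (iii). For each spell, multiply each monomial by a power of the sum of the coordinates of that spell's state, which equals one, until its degree equals the length of the spell. The resulting monomials are entries of $\Pi(p)$. So (4) holds for some $\lambda_S$.

Define a linear functional $\lambda$ by setting $\lambda(b_w)=\lambda_S(b_w)$ for any $S\in\mathcal S$ that contains $\operatorname{Des}(w)$, and $\lambda(b_w)=0$ if there is none. The choice of $S$ does not matter. By Lemma 1 we can write $b_w=\sum_kc_k\Pi(p^k)$ with $p^k\in\Omega_{\operatorname{Des}(w)}$. These paths lie in $\Omega_S$ for every such $S$, so $\lambda_S(b_w)=\sum_kc_k\theta(p^k)$.

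By Lemma 1 again, $\lambda=\lambda_S$ on $V_S$ for every $S\in\mathcal S$. Writing $\lambda(x)=\sum_yh(y)x(y)$ gives (iv). ∎

*Proof of Corollary 1.* The family $\mathcal S_L$ is closed under taking subsets. So the possible values of $P$ span the space with basis $\{b_w:\operatorname{Des}(w)\in\mathcal S_L\}$. Let $V^\tau$ be the space of arrays invariant under the swap of $\tau$ and $\tau+1$. It has basis $\{b_w:\tau\notin\operatorname{Des}(w)\}$. The span is therefore
$$\bigcap_{0<\tau'-\tau<L}\big(V^\tau+V^{\tau'}\big).$$
The orthogonal complement of $V^\tau+V^{\tau'}$ consists of the arrays that change sign under both swaps. The orthogonal projection onto it is the signed average over $G_{\tau,\tau'}$. Thus the stated equations define the span exactly. ∎

### A.3. Proof of Theorem 1

**Lemma 2.** *Let $\mathcal P\subset\Delta$. Suppose each element has a support of size at most $s$, and at most $d$ elements share any support. Then the arrays $q^{\otimes(s+d-1)}$, $q\in\mathcal P$, are linearly independent.*

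*Proof.* Suppose there is a nontrivial relation with coefficients $c_q$. Summing out coordinates shows that $\sum_qc_qf(q)=0$ for every polynomial $f$ of degree at most $s+d-1$.

Among the $q$ with $c_q\ne0$, choose $q^*$ whose support $D$ is maximal under inclusion. For each other $q\in\mathcal P$ with support $D$, choose an affine function $\ell_q$ that vanishes at $q$ but not at $q^*$. The polynomial
$$f(p)=\prod_{y\in D}p(y)\prod_q\ell_q(p)$$
has degree at most $s+d-1$. It is nonzero at $q^*$ and zero at every other $q$ with $c_q\neq0$. This is a contradiction. ∎

The next lemma separates DMs by their state at $t$, whatever the position of the spell.

**Lemma 3.** *Let $1\le k<T$, and let $\mathcal P\subset\Delta$ be such that the arrays $q^{\otimes k}$, $q\in\mathcal P$, are linearly independent. Let $I_j=[j,j+k]$, $j\in[j_0,j_1]$, be the windows of length $k+1$ in $\mathcal T$ that contain $t$. Let $X_{j,q}$ be the space of arrays that are the product of $q^{\otimes(k+1)}$ on $I_j$ and an arbitrary array on the other dates. Then the spaces $X_q=\sum_jX_{j,q}$, $q\in\mathcal P$, are linearly independent.*

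*Proof.* Suppose $\sum_q\sum_jx_{j,q}=0$ with $x_{j,q}\in X_{j,q}$. We must show that $\sum_jx_{j,q}=0$ for each $q$. We do so by moving all terms to the last window.

Suppose the terms with index below $j$ are zero, where $j<j_1$. The array $x_j=\sum_qx_{j,q}$ is symmetric on $I_j$. It is also a sum of arrays that are symmetric on windows $I_i$ with $i>j$. By Lemma 1, its expansion involves only those $b_w$ for which $w$ is weakly increasing on $I_j$ and on some such $I_i$. The two windows share the date $t$, so $w$ is weakly increasing on $[j,j+k+1]$. Hence $x_j$ is symmetric on $[j,j+k+1]$.

Write $x_{j,q}=q^{\otimes(k+1)}\otimes R_q$. On the dates $[j,j+k-1]$, apply to $x_j$ a linear functional that equals one at $q^{\otimes k}$ and zero at the other powers. The result is $q(y)R_q(y',z)$, where $y$ and $y'$ are the choices at $j+k$ and $j+k+1$, and $z$ collects the remaining ones. By symmetry,
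$$q(y)R_q(y',z)=q(y')R_q(y,z).$$
Summing over $y$ gives $R_q(y',z)=q(y')\sum_yR_q(y,z)$. So $x_{j,q}\in X_{j+1,q}$, and we may absorb it into $x_{j+1,q}$.

Repeating this leaves only terms with index $j_1$. They vanish by linear independence of the powers. ∎

*(i) implies (ii). Step 1.* Take two models with the same $P$, and fix $t\in J$. By Theorem 2 they have the same $\mathbb E[\mathbf p_t^{\otimes(s+2r-1)}]$. Together they have at most $2r$ date-$t$ states with any given support. By Lemma 2 with $d=2r$, they give $\mathbf p_t$ the same distribution. Let $\mathcal P_t$ be its support.

*Step 2.* Let $k=s+r-1$. By Lemma 2 with $d=r$, Lemma 3 applies to $\mathcal P_t$. Since $k+1\le\underline L(J)$, we have $\Pi(p)\in X_q$ whenever $p\in\Omega$ and $p_t=q\in\mathcal P_t$. For any event $E$ determined by $\mathbf p$,
$$\mathbb E[\Pi(\mathbf p)1_E]=\sum_{q\in\mathcal P_t}\mathbb E\big[\Pi(\mathbf p)1_{E\cap\{\mathbf p_t=q\}}\big].$$
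The term for $q$ lies in $X_q$. By Lemma 3, the left side determines each term.

Start from $P$ and apply this decomposition at each date of $J$ in turn. This determines
$$\mathbb P(\mathbf y=y,\ \mathbf p_t=q_t\text{ for all }t\in J)$$
for all $y$ and $(q_t)_{t\in J}$. The choice sets are the supports of the states, so (ii) follows.

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Let $M=s+2r-2$. Suppose an admissible calendar has a spell $I$ with $|I|\le M$ that contains some $t\in J$. For $i\in[0,2r+1]$ and $z\in\{0,1\}^{s-2}$, define
$$v_{i,z}=(2r+1-i,\ i,\ z,\ 0,\dots,0),\qquad q_{i,z}=\frac{v_{i,z}}{2r+1+|z|},$$
where $|z|$ is the number of ones in $z$. Each entry of $v_{i,z}^{\otimes M}$ is a polynomial in $(i,z)$ of degree at most $M$. It is annihilated by the finite difference of order $2r+1$ in $i$ and of order one in each coordinate of $z$, because the total order is $M+1$. Therefore
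$$\sum_{i,z}c_{i,z}\,q_{i,z}^{\otimes M}=0,\qquad c_{i,z}=(-1)^{i+|z|}\binom{2r+1}{i}(2r+1+|z|)^M .$$
Adding up entries shows that the coefficients sum to zero. Normalize their positive and negative parts to distributions $\nu^+$ and $\nu^-$ on $\Delta$. These generate the same distribution of $M$ or fewer conditionally i.i.d. choices.

For each $z$, the states with $1\le i\le2r$ share one support, and $r$ of them have each sign. The states with $i=0$ or $i=2r+1$ each have a support of their own.

Draw the state on $I$ from $\nu^+$ or from $\nu^-$, and set it to $(1,0,\dots,0)$ at all other dates. The two models satisfy Assumptions 2–5 and generate the same $P$. The set $\{1\}$ has positive probability at date $t$ under $\nu^+$ and probability zero under $\nu^-$. So (iii) fails. ∎

### A.4. Proof of Proposition 1

The Kruskal rank of a family of vectors is the largest $k$ such that any $k$ of them are linearly independent. Kruskal (1977) proves the following. Suppose the Kruskal ranks of $(a_i)$, $(b_i)$, and $(e_i)$, $i=1,\dots,d$, sum to at least $2d+2$. Then every representation of $\sum_ia_i\otimes b_i\otimes e_i$ as a sum of $d$ product arrays has the same summands, up to order.

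**Lemma 4.** *Suppose*
$$\sum_{i=1}^dc_i\,a_i\otimes b_i\otimes e_i=\sum_{i=1}^{d'}c_i'\,a_i'\otimes b_i'\otimes e_i',$$
*with nonzero coefficients. Suppose each of the families $(a_i)$, $(b_i)$, $(a_i')$, $(b_i')$ is linearly independent, all $e_i$ and $e'_i$ lie in $\Delta$, and the $e_i$ are distinct. Then the two sides have the same summands.*

*Proof.* Summing out the last coordinate gives a matrix whose rank is both $d$ and $d'$. The case $d\le1$ is trivial. If $d\ge2$, the Kruskal ranks on the left are $d$, $d$, and at least two, so Kruskal's theorem applies. ∎

By Theorem 2, the array $\mathbb E[\mathbf p_t^{\otimes K}\otimes\mathbf p_t^{\otimes K}\otimes\mathbf p_t]$ is identified for each $t\in J$. Lemma 4 then identifies the distribution of $\mathbf p_t$. Step 2 of the proof of Theorem 1 applies with $k=K$. ∎

### A.5. Proof of Theorem 4

Take two models, with families $\mathcal D,\mathcal D'$ and choice probabilities $F,F'$, that satisfy the same case and generate the same $P$. Let $J_1=[H+1,T-H]$ and $J_2=[2H+1,T-2H]$.

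**Case (i).** *Step 1.* Let $B$ be maximal under inclusion in $\mathcal D\cup\mathcal D'$, and let $t\in J_1$. Let $E$ be the event that the $2s$ choices at the dates $[t-s,t+s]\setminus\{t\}$ cycle through the elements of $B$ in a fixed order. By Assumption 6, $E$ has positive probability in a model that uses $B$, and hence in both models.

Every DM keeps her set on some $s+1$ consecutive dates that include $t$. On $E$, her choices at the other $s$ of these dates cover $B$. So $\mathbf D_t\supseteq B$, and $\mathbf D_t=B$ by maximality. Thus $B\in\mathcal D\cap\mathcal D'$, and both $F_t(\cdot\mid B)$ and $F'_t(\cdot\mid B)$ equal the distribution of $\mathbf y_t$ given $E$.

It follows that $\gamma_t'$ is proportional to $\gamma_tq_B/q_B'$ on $B$. Each $D\in\mathcal D'$ lies in some maximal $B$, so on $D$
$$F_t'(\cdot\mid D)\propto(q_D'q_B/q_B')\,\gamma_t\qquad\text{for all }t\in J_1.$$
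After redefining $q'_D$, we may therefore take $\gamma_t'=\gamma_t$ on $J_1$.

*Step 2.* Restrict the panel to $J_1$. Divide the joint probability of each history $y$ and each path of sets by $\prod_t\gamma_t(y_t)$, and renormalize. The normalizing constant depends only on $P$ and $\gamma$, so it is the same in both models.

By (3), the result is a model with states $q_{\mathbf D_t}$ and reweighted path probabilities. It satisfies Assumptions 2–5 with $r=1$ and $\mathcal S=\mathcal S_{s+1}$. The two transformed models generate the same choices. By Theorem 1, they have the same joint distribution of choices and of states on $J_2$.

Every set is used on $J_2$, so $\mathcal D=\mathcal D'$ and $q_D=q_D'$. Hence $F_t=F_t'$ on $J_1$. Undoing the division gives the same distribution of sets on $J_2$.

**Cases (ii) and (iii).** Here $L=2H$, so any $2H+1$ consecutive dates contain at most one change. Abbreviate $F_t(D)=F_t(\cdot\mid D)$. For a window $W$, write
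$$F_W(D)=\bigotimes_{t\in W}F_t(D),\qquad U_W(D)=\operatorname{span}\{F_W(D),F'_W(D)\},$$
omitting an array if its model does not use $D$.

*Step 1.* We establish two facts.

(a) If $|W|\ge H-2$, the arrays $F_W(D)$, $D\in\mathcal D$, are linearly independent.

(b) If $|W|\ge H-1$, the spaces $U_W(D)$, $D\in\mathcal D\cup\mathcal D'$, are linearly independent.

Both properties pass from a window to any longer one, so we treat the shortest windows.

Consider case (ii). For (a), take a maximal $D$ with a nonzero coefficient in a linear relation. Evaluate the relation at a history in $D^W$ that lists every element of $D$. Only the term for $D$ is nonzero, which is a contradiction.

For (b), suppose $\sum_Du_D=0$ with $u_D\in U_W(D)$. Take a maximal $D$ with $u_D=cF_W(D)-c'F_W'(D)\neq0$. Then $u_D$ vanishes at every history in $D^W$ that lists all of $D$. So both terms are present and $c,c'\ne0$. Fix $t\in W$, list $D$ at the other $s$ dates, and vary the choice at $t$. This shows that $F_t(D)$ and $F'_t(D)$ are proportional, hence equal. Since $t$ is arbitrary, $F_W(D)=F'_W(D)$. Then $c=c'$ and $u_D=0$, a contradiction.

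In case (iii), (a) follows from the hypothesis. For (b), split the $2K+1$ dates into two blocks of length $K$ and one single date, and apply Lemma 4. Equal summands have the same support, so they belong to the same $D$.

*Step 2.* Fix $t\in J_1$ and $A\in\mathcal D$. Let
$$W^-=[t-H,t-1],\qquad W^+=[t+1,t+H],\qquad Z^\pm=\sum_{B\ne A}U_{W^\pm}(B).$$
In the array $P_{[t-H,t+H]}$, pass to the quotient by $Z^-$ on $W^-$ and by $Z^+$ on $W^+$. A bar denotes a class in a quotient.

A path with $D_t=B\ne A$ equals $B$ throughout $W^-$ or throughout $W^+$, so it contributes zero. In the first model the result is therefore $F_t(A)\otimes\Gamma$ for some $\Gamma$. In the second it has the form $F_t'(A)\otimes\Gamma'$ if $A\in\mathcal D'$, and is zero otherwise. If $\Gamma\ne0$, it follows that $A\in\mathcal D'$ and $F_t(A)=F'_t(A)$.

Put $a^\pm=F_{W^\pm}(A)$. By (b), $\bar a^\pm\ne0$. We have
$$\Gamma=\mu\,\bar a^-\otimes\bar a^++\bar v^-\otimes\bar a^++\bar a^-\otimes\bar v^+ .$$
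Here $\mu>0$ is the probability of holding $A$ on the whole window. The array $v^-$ collects the paths that switch to $A$ between two dates of $W^-$. The array $v^+$ collects those that leave $A$ between two dates of $W^+$. Paths that switch next to $t$ contribute zero.

*Step 3.* Suppose $\Gamma=0$. Choose linear functionals with $\lambda^\pm(\bar a^\pm)=1$. Then
$$\mu+\lambda^-(\bar v^-)+\lambda^+(\bar v^+)=0,$$
so one of the last two terms is negative. By symmetry in time, let $\lambda^-(\bar v^-)=-c<0$. Applying only $\lambda^+$ to $\Gamma$ gives $\bar v^-=-c\,\bar a^-$. That is, $w=v^-+ca^-\in Z^-$.

Relabel $W^-$ as $[1,H]$. All paths in $w$ end in $A$, so $w=w_0\otimes F_H(A)$. Write $w=\sum_{B\ne A}u_B$ with $u_B\in U_{[1,H]}(B)$. Apply at date $H$ any linear functional that vanishes at $F_H(A)$. It annihilates $w$, and by (b) on $[1,H-1]$ it annihilates each $u_B$. Hence $u_B=z_B\otimes F_H(A)$ for some $z_B$.

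Neither $F_H(B)$ nor $F_H'(B)$ is proportional to $F_H(A)$, because the supports differ. So $u_B\ne0$ is possible only if both models use $B$ and $F_{[1,H-1]}(B)=F'_{[1,H-1]}(B)$. In that event $z_B$ is a multiple of this array. Therefore
$$w_0\in\operatorname{span}\{F_{[1,H-1]}(B):B\in\mathcal D\setminus\{A\}\}.$$
Remove from $w_0$ the paths that first hold $A$ at date $H$, which lie in the same span. What remains is $w_1\otimes F_{H-1}(A)$. Here $w_1\ne0$, since all weights are nonnegative and $c>0$. Thus
$$w_1\otimes F_{H-1}(A)=\sum_{B\in\mathcal D\setminus\{A\}}c_B\,F_{[1,H-2]}(B)\otimes F_{H-1}(B),$$
with some $c_B\ne0$. By (a), $F_{H-1}(B)$ is then proportional to $F_{H-1}(A)$, a contradiction.

So $\Gamma\neq0$. Exchanging the two models, we conclude that $\mathcal D=\mathcal D'$ and $F_t=F'_t$ on $J_1$.

*Step 4.* It remains to recover the distribution of sets from the known $F$. Let $k=H-2$. By (a), each window $W\subseteq J_1$ of length $k$ has statistics $f_A^W$, $A\in\mathcal D$, with mean $1\{A=B\}$ under $F_W(B)$. Defining one of them as one minus the sum of the others, we may assume that $\sum_Af_A^W=1$.

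Fix $t\in J_2$ and $D\in\mathcal D$. For each pair $A,B$, choose a function $g_{A,B}$ with mean $1\{A=D\}$ under $F_t(A)$ and mean $1\{B=D\}$ under $F_t(B)$. Every path is constant on $[t-k,t]$ or on $[t,t+k]$. In either case
$$\sum_{A,B}f_A^{[t-k,t-1]}\,g_{A,B}(\mathbf y_t)\,f_B^{[t+1,t+k]}$$
has mean $1\{D_t=D\}$ given the path. So the distribution of $\mathbf D_t$ is identified.

Next let $\tau,\tau+1\in J_2$ and $A\ne B$. Choose $g$ with mean one under $F_\tau(A)$ and zero under $F_\tau(B)$. Choose $\tilde g$ with mean zero under $F_{\tau+1}(A)$ and one under $F_{\tau+1}(B)$. Consider
$$f_A^{[\tau-k,\tau-1]}\,g(\mathbf y_\tau)\,\tilde g(\mathbf y_{\tau+1})\,f_B^{[\tau+2,\tau+k+1]}.$$
Its mean is zero if the path is constant on $[\tau-k,\tau+1]$ or on $[\tau,\tau+k+1]$. Otherwise the only change in the window is at $\tau$. In all cases its mean given the path is $1\{D_\tau=A,\ D_{\tau+1}=B\}$.

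Take a nonconstant path on $J_2$ with changes at least $2H$ apart. The statistics for its changes use disjoint dates. Their product therefore identifies the probability that all these changes occur. Any other path on $J_2$ with these changes has strictly more changes. Downward induction on the number of changes gives the probability of every nonconstant path. The probabilities of the constant paths then follow from the distribution of $\mathbf D_t$. ∎

### A.6. Proof of Proposition 2

*Step 1: coverage.* Each DM contributes to $\hat Q_t$ an array of $\ell_1$ norm at most $2L-1$. By Section A.1, its conditional mean is $\mathbf p_t^{\otimes L}$, except on an event of probability at most $\kappa$. Hence
$$\|\mathbb E\hat Q_t-Q(m,F)\|_1\le2L\kappa .$$
By the Cauchy–Schwarz inequality and independence across DMs,
$$\mathbb E\|\hat Q_t-\mathbb E\hat Q_t\|_1^2\le Y^L(2L)^2/n .$$
Markov's inequality gives the coverage claim.

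*Step 2: diameter.* Take $(m,F),(m',F')\in\mathcal C_n$, and write $F_D=F(\cdot\mid D)$. Define
$$e_D=\|m(D)F_D^{\otimes L}-m'(D)(F'_D)^{\otimes L}\|_1,\qquad \eta_D=2\rho_n+\sum_{B\supsetneq D}e_B .$$
Fix $D$, and let $\pi=\prod_{y\in D}F_D(y)$ and $\pi'=\prod_{y\in D}F'_D(y)$. Both are at least $\varepsilon^s$.

For each $y$, consider the event that the first $|D|$ choices list $D$ in increasing order and the next choice is $y$. Only sets containing $D$ give it positive probability. So
$$\|m(D)\pi F_D-m'(D)\pi'F_D'\|_1\le\eta_D.$$
Adding up entries gives $|m(D)\pi-m'(D)\pi'|\le\eta_D$, and hence
$$m(D)\|F_D-F_D'\|_1\le2\varepsilon^{-s}\eta_D.$$
Since $|\pi-\pi'|\le\|F_D-F_D'\|_1$, we also get $|m(D)-m'(D)|\le3\varepsilon^{-2s}\eta_D$. Therefore
$$e_D\le|m(D)-m'(D)|+L\,m(D)\|F_D-F'_D\|_1\le(2L+3)\varepsilon^{-2s}\eta_D .$$
Downward induction on $|D|$ gives $\sum_De_D\le C\rho_n$, with $C$ depending only on $Y$, $s$, and $\varepsilon$. Summing out all but one coordinate shows that $\sum_De_D$ bounds the distance between $(m,F)$ and $(m',F')$. ∎
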